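# THE PRICE OF NONNORMAL ERRORS IN MULTIPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

A method is given for converting any estimator for the normal linear model into an estimator with essentially no larger risk when the errors are only assumed independent with bounded variance. The comparison holds at every value of the coefficients. It requires no smoothness of the estimator and no restriction on collinearity. Apart from a negligible remainder, its cost is a factor in the error variance which tends to 1 when $h\log p\to0$, where $h$ is the largest leverage and $p$ is the number of predictors. This condition on $h$ and $p$ cannot be weakened. Under it, every design has asymptotically the same optimal risk inflation as under normality. For orthogonal predictors, a new variable selection procedure attains risk inflation $(2+o(1))\log p$ uniformly over all such errors, whereas AIC, BIC and RIC have at least $p$.

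*AMS 2020 subject classifications.* Primary 62C20; secondary 62J05, 62B15, 62G35.
*Key words and phrases.* Comparison of experiments, heavy tails, leverage, minimax, risk inflation, variable selection.

**0. Introduction.** Suppose that a response is to be regressed on a large number $p$ of predictors, and that the errors are known only to be independent, with mean 0 and variance at most $\sigma^2$. For least squares this is enough, since its risk depends on the errors only through their variances. Procedures which improve on least squares by selecting, thresholding or averaging are nonlinear, and their sharp risk bounds are usually derived for normal errors. Examples include the risk inflation $2\log p$ [Foster and George (1994), Donoho and Johnstone (1994)], oracle inequalities over all subsets [Birgé and Massart (2001), Leung and Barron (2006)], exact adaptation to sparsity [Abramovich, Benjamini, Donoho and Johnstone (2006)] and bounds based on Stein's formula [Bellec and Zhang (2021)]. Foster and George (1994, Section 4.1) expected, from the central limit theorem, that their results would survive many departures from normality. That theorem does not settle the matter, because selection depends on rare events in the joint distribution of $p$ estimates.

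Several partial answers are available. Huber (1973) identified vanishing leverage as the condition for asymptotic normality of least squares. Nonnormal errors have been treated for thresholding [Averkamp and Houdré (2003)], for lists with polynomially many models of each dimension [Baraud (2000)] and, under sub-Gaussian tails, for aggregation of affine estimators [Peng (2026)]. With finite variance alone, Catoni (2012) recovered the normal constant for a single mean. Particular regression procedures recover normal rates up to constant factors [Lugosi and Mendelson (2019), Sun, Zhou and Fan (2020)]. Asymptotic equivalence applies to arbitrary procedures, but the regression results assume a smooth mean function and a regular error density [Grama and Nussbaum (2002), Cai and Zhou (2009)].

In this paper the whole risk function of an arbitrary normal-theory estimator is transferred. Let $h$ be the largest leverage of the design, and suppose $h\log p\to0$. For every estimator $\hat\beta$ we construct an estimator $\tilde\beta$ such that, for every $\beta$ and every error distribution of the kind above,

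$$\text{risk of }\tilde\beta\ \le\ \big[\text{risk of }\hat\beta\text{ under }N(0,\tau^2)\text{ errors}\big]+3\tau^2h/p,\qquad \tau^2=(1+o(1))\sigma^2. \tag{0.1}$$

For a balanced design with $n$ observations, the condition is just $p\log p=o(n)$. Since normal errors belong to the class, they are asymptotically least favorable. The condition is sharp. When it fails, there are orthogonal designs on which no estimator attains risk inflation $(2+o(1))\log p$, even if the error distribution is known.

The construction draws on several existing ideas. Multilinear Taylor expansions about a pilot estimate are used to estimate functionals by Robins, Li, Tchetgen and van der Vaart (2008), Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023). A product over random arrival times is the Poisson estimator of an exponential; see Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Signed kernels between experiments appear in Lou, Bresler and Pananjady (2024). The new ingredients are a risk inequality for arbitrary rules, proved by heat-flow interpolation, and a weighting which makes it valid for a fixed design, where each observation can be used only once.

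Section 1 defines risk and risk inflation without normality. Section 2 shows why the usual procedures and the usual reductions fail. Section 3 gives the construction, and Section 4 states the transfer theorem and its consequences. Section 5 shows that the leverage condition is sharp. Section 6 treats random predictors, where $p$ may exceed $n$. Section 7 concludes with a distribution-free variable selection procedure. The longer proofs are collected in the Appendix.

**1. Risk without normality.** Consider the model

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p\ge2$. Let $\mathcal F$ be the class of all laws of $\varepsilon$ with independent coordinates of mean 0 and variance at most $\sigma^2$. The bound $\sigma^2$ is known. The coordinates need not be symmetric or identically distributed. In the construction and in all proofs we take $\sigma=1$.

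Put $\theta=(X'X)^{1/2}\beta$, and let $x_i'$ be the $i$th row of $X(X'X)^{-1/2}$. Then

$$Y_i=x_i'\theta+\varepsilon_i,\qquad \sum_{i=1}^n x_ix_i'=I,\qquad h\equiv\max_i|x_i|^2. \tag{1.2}$$

The number $h$ is the largest diagonal element of the hat matrix. It depends only on the column space of $X$, and so says nothing about collinearity. The *Gram matrix* of a set of rows is the sum of $x_ix_i'$ over that set. We write $\preceq$ for the positive semidefinite order.

The predictive risk is

$$R_F(\beta,\hat\beta)=E_F|X\hat\beta-X\beta|^2=E_F|\hat\theta-\theta|^2,$$

and we write $R_\tau$ when the errors are independent $N(0,\tau^2)$. In that case the least squares estimate of $\theta$ is sufficient and is distributed as $\theta+\tau Z$, where $Z\sim N_p(0,I)$. A *normal-theory rule* will mean any measurable $\delta:\mathbb R^p\to\mathbb R^q$ such that $E|\delta(\theta+\tau Z)|^2<\infty$ for every $\theta$. By the Rao–Blackwell theorem, every estimator with finite normal risk is matched by such a rule.

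Following Foster and George (1994), let $\eta$ be the subset consisting of the first predictor and all others with nonzero coefficients. (We do not require the first predictor to be constant.) Least squares on $\eta$ has maximum risk $|\eta|\sigma^2$ over $\mathcal F$. The optimal risk inflation of the design under normality is

$$\mathrm{RI}(X)=\inf_{\hat\beta}\sup_\beta\frac{R_\sigma(\beta,\hat\beta)}{|\eta|\sigma^2}. \tag{1.3}$$

Its distribution-free counterpart is defined by

$$\mathrm{RI}^*(\hat\beta)=\sup_{F\in\mathcal F}\sup_\beta\frac{R_F(\beta,\hat\beta)}{|\eta|\sigma^2},\qquad \mathrm{RI}^*(X)=\inf_{\hat\beta}\mathrm{RI}^*(\hat\beta). \tag{1.4}$$

By scaling, neither optimal value depends on $\sigma$. Also $1\le \mathrm{RI}(X)\le\mathrm{RI}^*(X)\le p$. The first inequality comes from estimating $\beta_1$ alone, and the last from full least squares. Theorem 4.1, (4.13) and Corollary 5.2 of Foster and George (1994) give, as $p\to\infty$,

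$$\mathrm{RI}(X)\sim2\log p\ \text{ for diagonal }X'X,\qquad \mathrm{RI}(X)\le(4+o(1))\log p\ \text{ for all }X. \tag{1.5}$$

**2. Two obstacles.** Let $\hat\beta_\gamma$ be least squares on the subset $\gamma$, which always contains the first predictor. Let $\gamma_\Pi$ minimize $|Y-X\hat\beta_\gamma|^2+|\gamma|\sigma^2\Pi$. The choices $\Pi=2$, $\log n$ and $2\log p$ give AIC, BIC and RIC. None of them improves on full least squares over $\mathcal F$, however small the leverage.

PROPOSITION 2.1. *For every $X$ and every $\Pi\ge0$, $\mathrm{RI}^*(\hat\beta_{\gamma_\Pi})\ge p$.*

PROOF. Comparison with the full model shows that the selected fit is within $\sqrt{p\Pi}$ of the full least squares fit. Take $\beta=0$. Let each error equal $K$ or $-K$ with probability $1/(2K^2)$ each, and 0 otherwise. Counting only samples with exactly one nonzero error, the risk is at least

$$K^{-2}(1-K^{-2})^{n-1}\sum_i\big(K|x_i|-\sqrt{p\Pi}\big)_+^2.$$

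As $K\to\infty$ this tends to $\sum_i|x_i|^2=p$. □

One might instead try to transform the data into an approximately normal vector and apply $\delta$ to that. This is impossible in total variation, even for a single mean with $x_i=n^{-1/2}$. Compare $Y\equiv0$ with independent $Y_i$ which equal $\sqrt n/\theta$ with probability $\theta^2/n$ and are 0 otherwise. Both have errors in $\mathcal F$, and their parameters are 0 and $\theta$. Their total variation distance is at most $\theta^2$. For small $\theta>0$, the distance between $N(0,\tau^2)$ and $N(\theta,\tau^2)$ is of the larger order $\theta/\tau$. Randomization cannot increase total variation, and the discrepancy does not vanish with $n$. Our construction therefore averages the values of $\delta$ with weights of both signs.

**3. A transfer operator.** The mean and variance of a polynomial which is linear in each observation separately depend only on the means and variances of the observations. We seek such a polynomial to stand in for $\delta$. Let

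$$\bar\delta(z)=E\,\delta(z+\tau Z), \tag{3.1}$$

which is smooth even if $\delta$ is not. Formally, $\bar\delta(\theta)=\exp\{(\theta-c)'\nabla\}\bar\delta(c)$ for any point $c$. The idea is to replace the exponential by a product of linear factors, one for each observation used.

The construction involves constants $\alpha,M,s,\rho,b$, which are specified in the proof of Theorem 4.1. Both $M$ and $1/\alpha$ are powers of two.

*Step 1: the pilot rows.* Set aside $k=\alpha M$ disjoint groups of rows, each with Gram matrix $\succeq I/(4M)$, so that the set $A$ of remaining rows has Gram matrix $\succeq(1-\alpha-34\sqrt h)I$. Lemma A.2 shows that this is possible. The groups depend only on the design.

*Step 2: the pilot estimate.* Let $\hat\theta^{(1)},\dots,\hat\theta^{(k)}$ be the least squares estimates from these groups. Let $V$ consist of $x_1,\dots,x_n$ and the $p$ coordinate vectors scaled to length $\sqrt h$. Let $c$ be the point of least norm which minimizes

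$$\max_{v\in V}\big|v'c-\operatorname{median}_{l\le k}\,v'\hat\theta^{(l)}\big|. \tag{3.2}$$

This is a version of the median of means; see Lugosi and Mendelson (2019).

*Step 3: a random order.* Give each row $i\in A$ an independent arrival time $U_i$, uniform on $(0,1)$. Put

$$G_t=\sum_{i\in A:\,U_i>t}x_ix_i',\qquad T=s\wedge\inf\{t:\lambda_{\min}(G_t)<\rho(1-t)\}. \tag{3.3}$$

For each row with $U_i\le T$, define

$$W_i=(Y_i-x_i'c)\,\frac{1-U_i}{s}\,G_{U_i-}^{-1}x_i. \tag{3.4}$$

Here $G_{t-}$ is the left limit. Thus each residual is weighted in proportion to its least squares weight among the rows not used before it.

*Step 4: the product.* If $T<s$, put $\tilde\delta=0$. Otherwise put

$$\tilde\delta=\Big[\prod_{i\in A:\,U_i\le s}(1+W_i'\nabla)\,\bar\delta\Big](c), \tag{3.5}$$

where the $W_i$ are held fixed in the differentiation. We call $\tilde\delta$ the *transfer* of $\delta$.

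When $\delta$ estimates $\theta$ itself, we clip the $j$th coordinate of $\tilde\delta$ to $[c_j-b/\sqrt h,\ c_j+b/\sqrt h]$. Call the result $\tilde\theta$, and put $\tilde\beta=(X'X)^{-1/2}\tilde\theta$. Averaging over the $U_i$ removes the randomization and can only lower the risk.

**4. The transfer theorem.**

4.1. *Arbitrary rules.* The following is our main result.

THEOREM 4.1. *There are absolute constants $h_0>0$ and $C$ with the following property. Let $h\le h_0$, let $L\ge\log(2p/h)$ and let*

$$\tau^2=\sigma^2\exp\{C[(hL)^{1/3}+hL]\}. \tag{4.1}$$

*The constants of Section 3 can be chosen, depending only on $h$ and $L$, so that for every $\theta$ and every $F\in\mathcal F$ there is an event $\Omega$ with $P(\Omega)\ge1-e^{-L}$ and*

$$E_F\big[\,|\tilde\delta-f|^2;\ \Omega\,\big]\le E\,|\delta(\theta+\tau Z)-f|^2 \tag{4.2}$$

*for every normal-theory rule $\delta$ and every constant $f\in\mathbb R^q$.*

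PROOF. See the Appendix.

The target $f$ plays no part in the construction and may be any function of $\theta$. Thus (4.2) covers coefficients, predictions at new points and nonlinear functionals. It also covers the identification of $\eta$.

COROLLARY 4.2. *In the setting of Theorem 4.1, let $\hat\gamma$ be any selection rule. There is a selection rule $\tilde\gamma$ such that, for all $\beta$ and all $F\in\mathcal F$,*

$$P_F(\tilde\gamma\ne\eta)\le4P_\tau(\hat\gamma\ne\eta)+e^{-L},$$

*where $P_\tau$ refers to $N(0,\tau^2)$ errors.*

PROOF. Represent subsets by distinct coordinate vectors, and let $f$ represent $\eta$. Let $\delta$ be the conditional mean, given the sufficient statistic, of the vector representing $\hat\gamma$. The right side of (4.2) is at most $2P_\tau(\hat\gamma\ne\eta)$. Let $\tilde\gamma$ index a largest coordinate of $\tilde\delta$. If $\tilde\gamma\ne\eta$, then $|\tilde\delta-f|^2\ge1/2$, so Markov's inequality applies. □

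4.2. *Predictive risk.* Clipping makes the contribution of the exceptional event negligible, uniformly over the unbounded parameter space.

THEOREM 4.3. *Let $h\le h_0$, and define $\tau$ by (4.1) with $L=\log(2p/h)$. Let $\hat\beta$ be the estimator given by any normal-theory rule $\delta$ for $\theta$. Then, for all $\beta$, all $F\in\mathcal F$ and all $j$,*

$$E_F(\tilde\theta_j-\theta_j)^2\le E\big(\delta_j(\theta+\tau Z)-\theta_j\big)^2+3\tau^2h/p^2. \tag{4.3}$$

*Consequently,*

$$\sup_{F\in\mathcal F}R_F(\beta,\tilde\beta)\le R_\tau(\beta,\hat\beta)+3\tau^2h/p\qquad\text{for every }\beta. \tag{4.4}$$

PROOF. See the Appendix.

Since $p\ge2$, the condition $h\log p\to0$ implies $h\log(2p/h)\to0$, and (0.1) follows. For example, let $w_\gamma$ be positive weights summing to 1, and let $P_\gamma$ be the projection on the predictors in $\gamma$. Leung and Barron (2006) give an estimator whose risk under $N(0,\tau^2)$ errors is at most

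$$\min_\gamma\big\{|(I-P_\gamma)X\beta|^2+\tau^2|\gamma|+4\tau^2\log(1/w_\gamma)\big\}.$$

Its transfer obeys this bound, up to $3\tau^2h/p$, throughout $\mathcal F$.

4.3. *Risk inflation.* The next result compares the two optimal values design by design, although neither is known explicitly in general.

COROLLARY 4.4. *Let $\lambda=h\log(2p/h)$. There is an absolute constant $C'$ such that, for every $X$,*

$$\mathrm{RI}(X)\le\mathrm{RI}^*(X)\le\exp\{C'(\lambda^{1/3}+\lambda)\}\,\mathrm{RI}(X). \tag{4.5}$$

*In particular, $\mathrm{RI}^*(X)/\mathrm{RI}(X)\to1$ along any sequence of designs with $h\log p\to0$.*

PROOF. If $h\le h_0$, apply (4.4) to estimators which approach the infimum in (1.3) at variance $\tau^2$. This gives $\mathrm{RI}^*(X)\le\tau^2(\mathrm{RI}(X)+3h)$, and (4.5) follows because $\mathr{RI}(X)\ge1$ and $h\le\lambda$. If $h>h_0$, then $\mathrm{RI}^*(X)\le p\le e^{\lambda/h_0}$. □

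Both statements in (1.5) therefore hold for $\mathrm{RI}^*$ when $h\log p\to0$.

**5. The leverage condition is sharp.** Let $X_{p,r}$ be the orthogonal design in which each of $p$ means is observed $r$ times. Its leverage is $h=1/r$.

THEOREM 5.1. (i) *For all $p\ge2$ and $r\ge1$,*

$$\mathrm{RI}^*(X_{p,r})\ge\frac{p^h(1-p^{-h})^2}{9h}.$$

(ii) *If $p\to\infty$ and $h\log p\to\lambda_0\in(0,\infty)$, then*

$$\liminf\ \mathrm{RI}^*(X_{p,r})/\log p>2.$$

*Both bounds hold for identically distributed errors with a known law. In* (ii) *the law can be taken to have a fixed smooth density which is normal outside a bounded interval.*

PROOF. See the Appendix.

Suppose that $p\to\infty$ and that $h\log p$ does not tend to 0. Along some subsequence it has a limit in $(0,\infty]$, and one of the two parts applies. Together with (1.5) and Corollary 4.4, this shows that

$$\mathrm{RI}^*(X_{p,r})\sim2\log p\quad\text{if and only if}\quad h\log p\to0. \tag{5.1}$$

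Huber's condition $h\to0$ is therefore not enough for variable selection. For fixed $h=1/r$, the largest value of $\mathrm{RI}^*(X)/\mathrm{RI}(X)$ over designs with leverage $h$ lies between $p^{h-o(1)}$ and $p^{C'h+o(1)}$.

**6. Random predictors.** If $p\ge n$ and $X$ has rank $n$, every leverage equals 1. For random predictors, however, the argument needs only a consistent pilot. Suppose that $Y_i=x_i'\beta+\varepsilon_i$, where the pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, and

$$Ex_ix_i'=I,\qquad E(x_i'u)^4\le\kappa|u|^4\ \text{ for all }u,\qquad E(\varepsilon_i\mid x_i)=0,\qquad E(\varepsilon_i^2\mid x_i)\le\sigma^2. \tag{6.1}$$

THEOREM 6.1. *Fix $\kappa$ and $B$. Suppose that $|\beta|\le B\sigma$ and that $\beta$ has at most $k_0\ge1$ nonzero coordinates, where $k_0\log(np)=o(n)$. There is a sequence $\tau^2=(1+o(1))\sigma^2/n$ with the following property. For every normal-theory rule $\delta$ for $\beta$, there is an estimator $\tilde\beta$ such that*

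$$E|\tilde\beta-\beta|^2\le E|\delta(\beta+\tau Z)-\beta|^2+O(\sigma^2n^{-2}),$$

*uniformly in $\delta$, in such $\beta$ and in the distributions satisfying (6.1).*

PROOF. See the Appendix.

For example, if $k_0/p\to0$, the risk $(2+o(1))\sigma^2k_0\log(p/k_0)/n$ of the sparse normal means problem is attained on this parameter set. For normal predictors and normal errors, this constant is due to Su and Candès (2016); see also Guo, Ghosh, Weng and Maleki (2024).

**7. Conclusion: a distribution-free selection procedure.** The transferred estimator is not itself least squares on a subset. To obtain one that is, select the subset whose fit is nearest,

$$\tilde\gamma=\arg\min_\gamma|X\hat\beta_\gamma-X\tilde\beta|. \tag{7.1}$$

Barbieri and Berger (2004) use the same device with a posterior mean in place of $\tilde\beta$.

THEOREM 7.1. (i) *For every $X$ and every $\tilde\beta$,*

$$\mathrm{RI}^*(\hat\beta_{\tilde\gamma})\le\big(1+2\sqrt{\mathrm{RI}^*(\tilde\beta)}\big)^2.$$

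(ii) *Let $X'X$ be diagonal, and let $\tilde\beta$ be the transfer in Theorem 4.3 of RIC computed with variance $\tau^2$. If $p\to\infty$ and $h\log p\to0$, then $\mathrm{RI}^*(\hat\beta_{\tilde\gamma})\sim2\log p$.*

PROOF. By (7.1) and the triangle inequality,

$$|X\hat\beta_{\tilde\gamma}-X\beta|\le|X\hat\beta_\eta-X\beta|+2|X\tilde\beta-X\beta|.$$

Minkowski's inequality gives (i).

For (ii), put $\Pi=2\log p$ and fix $\zeta>0$. Let $\hat\theta_j$ be the least squares estimate of $\theta_j$. The first coordinate contributes at most 1 to the risk. For $j\ge2$, the procedure reports whichever of 0 and $\hat\theta_j$ is nearer to $\tilde\theta_j$. Call this value $\check\theta_j$. Then

$$|\check\theta_j-\theta_j|\le2|\tilde\theta_j-\theta_j|+\min(|\theta_j|,\ |\hat\theta_j-\theta_j|). \tag{7.2}$$

With $w=\theta_j/\tau$, the normal risk in (4.3) is $\tau^2R^*(w)$, where

$$R^*(w)=E[Z_1^2;\ (w+Z_1)^2\ge\Pi]+w^2P[(w+Z_1)^2<\Pi].$$

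Since $R^*(0)=O(\sqrt{\log p}/p)$, (4.3) and (7.2) show that the zero coefficients contribute $O(\sqrt{\log p})$ in all. If $|w|>(1+\zeta)\sqrt\Pi$, then

$$R^*(w)\le1+w^2\exp\{-\zeta^2w^2/[2(1+\zeta)^2]\},$$

so by (7.2) the coordinate contributes at most a constant depending on $\zeta$. In the remaining case, $(\check\theta_j-\theta_j)^2\le\theta_j^2+(\hat\theta_j-\theta_j)^2$ has mean at most $(1+\zeta)^2\tau^2\Pi+1$. Since $\tau\to1$ and $\zeta$ is arbitrary, the upper bound follows. The lower bound is in (1.5). □

The procedure in (ii) is a direct substitute for RIC. Because each coordinate of RIC depends on a single variable, each coordinate of (3.5) is a combination of at most $n+1$ derivatives of one known univariate function.

Some limitations should be noted. The theorems concern quadratic loss, and error probabilities up to a factor of 4. They require a known variance bound, and their absolute constants are large. The partition in Step 1 comes from an existence theorem, and (3.5) may be expensive to evaluate for a general rule. Finally, Section 5 shows that no weaker condition on $h$ and $p$ alone suffices. It does not show that every individual design needs $h\log p\to0$.

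## APPENDIX

The first lemma is the source of all the risk comparisons. It involves only the first two moments of the increments.

LEMMA A.1. *Fix $c,d\in\mathbb R^p$ and $s>0$. Let $T\le s$ be a stopping time. Let $(t_j,W_j)$ be an adapted marked point process on $(0,T]$, with marks in $\mathbb R^p$, with at most $n$ points and with $E\prod_j(1+|W_j|)^2<\infty$. Suppose that it has a predictable intensity $\Lambda_t(dw)$ of bounded total mass such that, for $0<t\le T$,*

$$\int w\,\Lambda_t(dw)=\frac ds,\qquad\int ww'\,\Lambda_t(dw)\preceq\frac{\tau^2}sI. \tag{A.1}$$

*Then, for every normal-theory rule $\delta$ and every constant $f$,*

$$E\Big[\,\Big|\Big[\prod_j(1+W_j'\nabla)\bar\delta\Big](c)-f\Big|^2;\ T=s\Big]\le E|\delta(c+d+\tau Z)-f|^2. \tag{A.2}$$

PROOF. The operator leaves constants unchanged, so we may take $f=0$. Suppose first that $\delta$ is smooth with compact support. Write $H_vg(z)=Eg(z+\sqrt vZ)$ for the heat semigroup. For $t\le T$ define

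$$\Psi_t=\prod_{t_j\le t}(1+W_j'\nabla)\,H_{\tau^2t/s}\,\delta.$$

Put

$$\langle g\rangle_t=\big(H_{\tau^2(1-t/s)}\,g\big)\big(c+(1-t/s)d\big),\qquad Q_t=\langle|\Psi_t|^2\rangle_t.$$

Then $Q_t\ge0$, and $Q_0$ is the right side of (A.2). On $\{T=s\}$, $Q_T$ is the squared norm on the left side. It therefore suffices to show that $EQ_T\le Q_0$.

Write $\partial_w=w'\nabla$, and let $\|\nabla\Psi\|^2$ be the sum of squares of all first partial derivatives of $\Psi$. Between points, $\partial\Psi_t/\partial t=(\tau^2/2s)\Delta\Psi_t$. Since $\Delta|\Psi|^2=2\Psi\cdot\Delta\Psi+2\|\nabla\Psi\|^2$,

$$\begin{aligned}\frac{dQ_t}{dt}&=\frac1s\Big\langle\tau^2\Psi_t\cdot\Delta\Psi_t-\frac{\tau^2}2\Delta|\Psi_t|^2-\partial_d|\Psi_t|^2\Big\rangle_t\\&=-\frac1s\big\langle\tau^2\|\nabla\Psi_t\|^2+2\Psi_t\cdot\partial_d\Psi_t\big\rangle_t.\end{aligned} \tag{A.3}$$

A point at time $t$ with mark $w$ changes $Q$ by

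$$J_t(w)=\big\langle2\Psi_{t-}\cdot\partial_w\Psi_{t-}+|\partial_w\Psi_{t-}|^2\big\rangle_t.$$

By (A.1),

$$\int J_t(w)\,\Lambda_t(dw)\le\frac1s\big\langle2\Psi_{t-}\cdot\partial_d\Psi_{t-}+\tau^2\|\nabla\Psi_{t-}\|^2\big\rangle_t. \tag{A.4}$$

The function $\Psi_t$ and its first two derivatives are bounded by a constant times $\prod_j(1+|W_j|)$. Hence all of these terms are integrable, and the compensation formula gives

$$EQ_T=Q_0+E\int_0^T\Big\{\frac{dQ_t}{dt}+\int J_t(w)\,\Lambda_t(dw)\Big\}\,dt.$$

By (A.3) and (A.4), the integrand is nonpositive.

For general $\delta$, choose smooth compactly supported functions converging to $\delta$ in $L^2$ of the measure $N(c,\tau^2I)+N(c+d,\tau^2I)$. The right side of (A.2) converges. Every derivative of $\bar\delta$ at $c$ is the expectation of $\delta(c+\tau Z)$ times a polynomial in $Z$, so these derivatives converge as well. Fatou's lemma completes the proof. □

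The next lemma provides the partition in Step 1. It rests on the following case of Corollary 1.5 of Marcus, Spielman and Srivastava (2015). If $\sum u_iu_i'=I$ and $|u_i|^2\le\xi$ for all $i$, then the vectors can be split into two sets, each with Gram matrix $\preceq(2^{-1/2}+\sqrt\xi)^2I$. Repeated halving by this theorem is also used by Nitzan, Olevskii and Ulanovskii (2016).

LEMMA A.2. *Let $M$ be a power of two with $Mh\le1/196$. The rows can be split repeatedly in two so that, for each $j\le\log_2M$, every set at depth $j$ has Gram matrix $\succeq(2^{-j/2}-7\sqrt h)^2I$. Consequently, Step 1 is possible for $\alpha=2^{-J}$ whenever $1\le J\le\log_2M$.*

PROOF. The claim holds at depth 0. Let a set at depth $j<\log_2M$ have Gram matrix $G\succeq\ell I$, where $\sqrt\ell=2^{-j/2}-7\sqrt h$. Apply the quoted result to the vectors $G^{-1/2}x_i$, with $\xi=h/\ell$. The upper bound for either half gives a lower bound for the other. Put

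$$y=\sqrt{\ell/(2h)}=2^{-(j+1)/2}/\sqrt h-7/\sqrt2\ge9.$$

The smallest eigenvalue of the Gram matrix of each half is at least

$$\ell\{1-(2^{-1/2}+\sqrt{h/\ell})^2\}=h(y^2-2y-1)\ge h(y-2)^2.$$

Since $7/\sqrt2+2<7$, the claim holds at depth $j+1$.

Now take the $\alpha M$ descendants at the last depth of one set at depth $J$. Each has Gram matrix $\succeq I/(4M)$, because $7\sqrt h\le M^{-1/2}/2$. The remaining rows form a disjoint union of one set from each depth $1,\dots,J$. Their Gram matrix has smallest eigenvalue at least

$$\sum_{j=1}^J\big(2^{-j}-14\sqrt h\,2^{-j/2}\big)\ge1-\alpha-34\sqrt h.\qquad\square$$

The following bound shows that the pilot is accurate at every design point.

LEMMA A.3. *Let $k\ge4$ be even and let $L\ge\log(2p/h)$. Put*

$$b^2=64Mh\,e^{6L/k},\qquad D=\max_{v\in V}|v'(c-\theta)|. \tag{A.5}$$

*Then $P(D>u)\le e^{-2L}(b/u)^k$ for all $u>0$.*

PROOF. Each $v'\hat\theta^{(l)}$ is unbiased for $v'\theta$, with variance at most $4M|v|^2$. It therefore errs by more than $u/2$ with probability at most $16M|v|^2/u^2$. The median can do so only if at least $k/2$ of the independent groups do. This has probability at most $(64M|v|^2/u^2)^{k/2}$.

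Comparing $c$ with $\theta$ in (3.2) shows that $D$ is at most twice the largest error of a median. Also,

$$\sum_{v\in V}|v|^k\le h^{k/2-1}\sum_{v\in V}|v|^2\le2ph^{k/2-1}.$$

Hence $P(D>u)\le(2p/h)(64Mh/u^2)^{k/2}\le e^{-2L}(b/u)^k$. □

It remains to bound the chance that Step 3 stops early. We use the following consequence of Lemmas 3.4 and 5.8 of Tropp (2012). If $B_i$ are independent random matrices with $0\preceq B_i\preceq hI$, then for all real $y$,

$$E\operatorname{tr}\exp\Big(\frac yh\sum B_i\Big)\le\operatorname{tr}\exp\Big(\frac{e^y-1}h\sum EB_i\Big). \tag{A.6}$$

LEMMA A.4. *Suppose that $gI\preceq G_0\preceq I$, where $g>0$, and that $0<s<1$.*

(i) *If $\rho=(1-u)g$ with $0<u<1$, then $P(T<s)\le p\exp\{-(1-s)gu^2/(2h)\}$.*

(ii) *If $g\ge1/4$, $\rho=1/8$ and $s<1/8$, then $P(T<s)\le p(8es)^{1/(8h)}$.*

PROOF. The process $G_t/(1-t)$ is a martingale. By convexity,

$$S_t=\operatorname{tr}\exp\Big\{-\frac{u(1-s)}h\,\frac{G_t}{1-t}\Big\},\qquad0\le t\le s,$$

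is a nonnegative submartingale. If $T<s$, then $\sup_tS_t\ge\exp\{-u(1-s)\rho/h\}$. By (A.6),

$$ES_s\le p\exp\{-(1-e^{-u})(1-s)g/h\}.$$

Doob's inequality and $1-e^{-u}\ge u-u^2/2$ give (i).

In case (ii), $T<s$ implies $\lambda_{\min}(G_s)<1/8$, and hence $\lambda_{\max}(G_0-G_s)\ge1/8$. Since $E(G_0-G_s)\preceq sI$, Markov's inequality and (A.6) with $e^y=1/(8s)$ give the result. □

PROOF OF THEOREM 4.1. Take $h_0=2\times10^{-5}$, and let $c_0>0$ be a sufficiently small absolute constant. Put $g=1-\alpha-34\sqrt h$, and define $b$ by (A.5). We first choose the constants so that $Mh\le1/196$, $k\ge4$ and

$$P(T<s)\le e^{-2L},\qquad\frac{1+b^2}{s\rho}\le\tau^2. \tag{A.7}$$

Suppose that $hL\le c_0$, and put $u=(12hL)^{1/3}$. Choose powers of two $1/\alpha$ and $k$ with $u/2<\alpha\le u$ and $4L\le k<8L$. Let

$$M=k/\alpha,\qquad s=1-u,\qquad\rho=(1-u)g.$$

Then $Mh\le4u^2/3$ and $b^2\le400u^2$. Since $\sqrt h\le u^{3/2}$, a small $c_0$ ensures that $Mh\le1/196$ and $g\ge1-2u\ge1/2$. Lemma A.4(i) gives

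$$P(T<s)\le p\,e^{-u^3/(4h)}=p\,e^{-3L}\le e^{-2L}.$$

Moreover, $(1+b^2)/(s\rho)=1+O(u)$, so (A.7) holds for large $C$.

Suppose instead that $hL>c_0$. Let $M$ be the largest power of two with $Mh\le1/196$, and let

$$\alpha=1/2,\qquad\rho=1/8,\qquad s=e^{-24hL}/(8e).$$

Then $g\ge1/4$, $k>1/(784h)\ge4$ and $b^2\le e^{4704hL}$. Lemma A.4(ii) gives $P(T<s)\le pe^{-3L}$. Also $(1+b^2)/(s\rho)\le128\,e^{1+4728hL}$. Since $hL>c_0$, (A.7) again holds for large $C$.

Now put $\Omega=\{D\le b,\ T=s\}$. By Lemma A.3 and (A.7),

$$P(\Omega^c)\le2e^{-2L}\le e^{-L}. \tag{A.8}$$

Condition on the pilot observations, and suppose that $D\le b$. Write $d=\theta-c$ and $e_i=Y_i-x_i'c$. The $e_i$, $i\in A$, are independent of each other and of the arrival times, and

$$Ee_i=x_i'd,\qquad Ee_i^2\le1+b^2.$$

Use the filtration which reveals $i$ and $e_i$ at time $U_i$. Then $T$ is a stopping time, and $G_{t-}\succeq\rho(1-t)I$ for $0<t\le T$. Each unused row arrives at rate $1/(1-t)$ with mark $e_ia_i(t)$, where

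$$a_i(t)=s^{-1}(1-t)G_{t-}^{-1}x_i.$$

These vectors are predictable and bounded, so the integrability conditions of Lemma A.1 hold. For $0<t\le T$,

$$\int w\,\Lambda_t(dw)=\frac1{1-t}\sum_{i\in A:\,U_i\ge t}a_i(t)x_i'd=\frac1s\,G_{t-}^{-1}G_{t-}\,d=\frac ds$$

and

$$\int ww'\,\Lambda_t(dw)\preceq\frac{(1+b^2)(1-t)}{s^2}\,G_{t-}^{-1}\preceq\frac{1+b^2}{s^2\rho}\,I\preceq\frac{\tau^2}sI.$$

This is (A.1). Apply Lemma A.1, noting that $c+d=\theta$, and integrate over the pilot event $\{D\le b\}$. The result is (4.2). □

PROOF OF THEOREM 4.3. Because $V$ contains the scaled coordinate vectors, $|c_j-\theta_j|\le D/\sqrt h$. On $\Omega$ the clipping interval therefore contains $\theta_j$, and clipping cannot increase the error. By (4.2) applied to $\delta_j$, the contribution of $\Omega$ is at most the first term on the right of (4.3).

In every case, $(\tilde\theta_j-\theta_j)^2\le4\max(b,D)^2/h$. By (A.8) and Lemma A.3,

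$$E[\max(b,D)^2;\ \Omega^c]\le2b^2e^{-2L}+\int_b^\infty2u\,e^{-2L}(b/u)^4\,du=3b^2e^{-2L}.$$

The contribution of $\Omega^c$ is thus at most $12b^2e^{-2L}/h=3b^2h/p^2$. Finally, $b^2\le\tau^2$ by (A.7). This proves (4.3), and summing over $j$ gives (4.4). □

The lower bounds use a sparse two-point prior. As in Lemma A.2 of Foster and George (1994), the argument for (i) arranges exact ties in likelihood between true and false predictors.

PROOF OF THEOREM 5.1. Let $\beta_1=0$. Let the other coefficients independently equal $a$ with probability $\pi$, and 0 otherwise. Let LR be the likelihood ratio of $a$ against 0 for one block of $r$ observations, and let $E_a$ denote expectation under $a$. The expected posterior variance of one coefficient is $a^2\pi E_a[1+\pi\,\mathrm{LR}/(1-\pi)]^{-1}$. Dividing the Bayes risk by $E|\eta|$ gives

$$\mathrm{RI}^*(X_{p,r})\ge ra^2\,\frac{(p-1)\pi}{1+(p-1)\pi}\ E_a\Big[1+\frac{\pi\,\mathrm{LR}}{1-\pi}\Big]^{-1}. \tag{A.9}$$

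For (i), put $\omega=p^{-h}$ and $a^2=(1-\omega)^2/\omega$. Let each error be distributed as $a(N-EN)$, where $P(N=j)=(1-\omega)\omega^j$ for $j\ge0$. This law has mean 0 and variance 1. Under $a$, $\mathrm{LR}=\omega^{-r}=p$ almost surely. With $\pi=1/p$, the right side of (A.9) is

$$ra^2\Big(\frac{p-1}{2p-1}\Big)^2\ge\frac{ra^2}9,$$

which proves (i).

For (ii), put $a_0=\sqrt{2\lambda_0}$, and let $\phi$ be the standard normal density. The functions $\phi(x)$, $x\phi(x)$, $x^2\phi(x)$ and $\phi(x-a_0)$ are linearly independent. Hence there is a smooth compactly supported $\psi$ whose integrals against them are $0,0,0$ and 1. For small $t>0$, $\varphi=\phi(1+t\psi)$ is a positive density with mean 0 and variance 1. Define

$$\mathcal K(a)=\int\varphi(x)\log\frac{\varphi(x)}{\varphi(x+a)}\,dx=\frac{a^2}2+\int\varphi(x)\log\frac{1+t\psi(x)}{1+t\psi(x+a)}\,dx.$$

Then $\mathcal K(a_0)=\lambda_0-t+O(t^2)$. Fix a small $t$. By continuity, there is an $a>a_0$ with $\mathcal K(a)<\lambda_0$.

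Take errors with density $\varphi$, and let $\pi=(\log p)/p$. By the law of large numbers, under $a$,

$$r^{-1}\log(\pi\,\mathrm{LR})\to\mathcal K(a)-\lambda_0<0\quad\text{in probability}.$$

The right side of (A.9) is therefore $(1+o(1))ra^2\sim(a^2/\lambda_0)\log p$, and $a^2/\lambda_0>2$. □

PROOF OF THEOREM 6.1. Reserve $n_0$ observations, where $k_0\log(np)=o(n_0)$ and $n_0=o(n)$. The product $x_{ij}Y_i$ has mean $\beta_j$ and second moment at most $1+\kappa B^2$. Estimate each $\beta_j$ by the median of $2\lceil\log(n^2p)\rceil$ block means. By the argument of Lemma A.3, with probability at least $1-n^{-2}$ all $p$ errors are at most

$$u=C_1\sqrt{\log(np)/n_0},$$

where $C_1$ depends only on $\kappa$ and $B$. Obtain $c$ by setting to 0 every estimate of absolute value at most $u$. On this event, $d=\beta-c$ satisfies $|d|^2\le4k_0u^2=o(1)$.

Let $n_1=n-n_0$ and $\nu=n_1-n_1^{2/3}$. Reveal the other observations at the points of an independent Poisson process of rate $\nu$. Give them the marks

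$$W_i=(Y_i-x_i'c)\,x_i/\nu.$$

Take $s=1$, and let $T$ be the smaller of 1 and the time of the $n_1$th point. Given the pilot, (6.1) and the Cauchy–Schwarz inequality yield

$$\nu EW_i=d,\qquad\nu EW_iW_i'\preceq\nu^{-1}(1+\kappa|d|^2)I.$$

Thus Lemma A.1 applies on the pilot event, with $\tau^2=(1+4\kappa k_0u^2)/\nu=(1+o(1))/n$.

If $T=1$, let $\tilde\beta$ be the projection of $[\prod(1+W_i'\nabla)\bar\delta](c)$ on the ball of radius $B$. Otherwise let $\tilde\beta=0$. The Poisson tail bound gives $P(T<1)=O(n^{-2})$. The loss never exceeds $4B^2$, so the two exceptional events contribute $O(n^{-2})$. □
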